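\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{sublemma}{}[thm]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{claim}{Claim}
\newtheorem{obs}{Observation}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\rk}{rk}

\title{Placing quantified \textsc{Not-All-Equal SAT} of bounded deficiency in the polynomial hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deficiency of a quantified Boolean formula is the least number of clauses that must be deleted before the others can be matched to distinct existential variables. We determine, up to randomization, the complexity of quantified \textsc{Not-All-Equal SAT} for every fixed bound $k\ge 0$ on the deficiency and every number $r$ of quantifier blocks, the last of which is existential. In the first part of this paper, we consider disjunctions of parity equations whose constant terms are left open. If the number of clauses exceeds the rank by at most $k$ in every subsystem, we show that, up to translation, only polynomially many minimally unsatisfiable subsystems arise from all choices of the constants. They can be listed in randomized polynomial time. In the second part, we deduce that a leading universal block can be replaced with polynomially many test assignments. Hence \textsc{$\forall\exists$ Not-All-Equal SAT} of fixed deficiency is in BPP, however many universal variables there are. For odd $r\ge 3$, the problem is $\Sigma_r^P$-complete already at deficiency zero. For even $r\ge 4$, it is equivalent under randomized reductions to a $\Sigma_{r-1}^P$-complete problem. We also obtain, for fixed $k$, a randomized polynomial-time algorithm for the $n\times(n+k)$ version of P\'olya's signing problem.
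\end{abstract}

\section{Introduction}

Satisfiability problems tend to jump from trivial to hard when variables are allowed one more appearance. If every clause contains three distinct variables, \textsc{3-SAT} has only yes-instances with at most three appearances per variable and is NP-complete with four~\cite{tovey}. D\"ocker, Dorn, Linz, and Semple~\cite{ddls} found a larger jump for \textsc{$\forall\exists$ Not-All-Equal 3-SAT}. Among monotone formulas with three distinct variables and at most one universal variable per clause, the answer is always yes if each existential variable appears twice, whereas three appearances give a $\Pi_2^P$-complete problem.

On the easy side of both jumps, Hall's theorem matches the clauses to distinct existential variables. The distance from this situation is the \emph{deficiency}, that is, the number of clauses that a maximum matching leaves unmatched. Ordinary satisfiability is solvable in polynomial time for fixed deficiency~\cite{fks}, and is even fixed-parameter tractable~\cite{szeider}. Kleine B\"uning and Zhao~\cite{kbz} showed that its quantified version is in NP for fixed deficiency, whatever the prefix. \textsc{Not-All-Equal SAT} (\textsc{NAE-SAT}) is much less understood. Without quantifiers and at deficiency zero, it already contains the even directed cycle problem~\cite{seymour,kullmann}, which is equivalent to P\'olya's permanent problem~\cite{vy} and was solved by Robertson, Seymour, and Thomas~\cite{rst} and McCuaig~\cite{mccuaig}. See~\cite{kz} for a survey of these connections. Universal variables add a further difficulty. In \textsc{SAT}, fixing a universal variable that occurs with both signs removes a clause. In \textsc{NAE-SAT}, it may merely choose between clauses and their complements, so branching on it need not lower the deficiency.

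In this paper, we place quantified \textsc{NAE-SAT} for every fixed bound $k\ge0$ on the deficiency and every number $r$ of quantifier blocks, the last being existential.

\begin{center}
\begin{tabular}{lll}
blocks & complexity for fixed deficiency & \\ \hline
$r\le2$ & in BPP & Corollary~\ref{cor:bpp}\\
odd $r\ge3$ & $\Sigma_r^P$-complete & Theorem~\ref{thm:hard}\\
even $r\ge4$ & $\Sigma_{r-1}^P$-hard, randomly reducible to $\Sigma_{r-1}^P$ & Corollary~\ref{cor:even}\\
unbounded & PSPACE-complete & Theorem~\ref{thm:hard}
\end{tabular}
\end{center}

\noindent Thus the $\forall\exists$ problem falls from the second level to randomized polynomial time, while the $\exists\forall\exists$ problem loses none of its hardness. Moreover, unless the hierarchy collapses, no case is complete for an even level $\Pi_r^P$ with $r\geq 2$. The reason is Theorem~\ref{thm:test}: for fixed deficiency, a randomized algorithm finds polynomially many assignments to a leading universal block that suffice to test the formula.

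Behind this lies our main structural result, Theorem~\ref{thm:list}. Geometrically, it says the following. Fix $k$ and take $n+k$ linear subspaces of $\F^n$ with trivial intersection. Up to a common translation, there are only polynomially many ways of shifting them to an irredundant cover of $\F^n$, and all of them can be listed in randomized polynomial time. The closest earlier result we know of concerns the square case. A fully indecomposable matrix has at most one sign-nonsingular signing, up to negating rows and columns, and this signing can be constructed if it exists; see Vazirani and Yannakakis~\cite{vy}. As an application of our theorem, we decide in randomized polynomial time, for fixed $k$, whether an $n\times(n+k)$ zero pattern has a signing that forces its rows to be linearly independent (Corollary~\ref{cor:polya}).

To test a single choice of signs, we use algebraic fingerprinting in characteristic two. This tool follows the approach of Bj\"orklund, Husfeldt, and Kaski~\cite{bhk} to even cycles, which builds on Valiant~\cite{valiant}. The main work lies in controlling all choices of signs at once. We show that the unsatisfiable choices obey polynomial equations whose leading monomials are the bases of a matroid of rank at most $k$. We then read off the solutions from the tangent cones of a determinantal hypersurface, a step that resembles list decoding~\cite{sudan}. Our algorithms are randomized and the degree of their running time depends on $k$. We do not know whether either feature can be avoided for \textsc{$\forall\exists$ NAE-SAT}.

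Section~\ref{sec:prelim} fixes notation and states the decision problem. Section~\ref{sec:list} proves the structural theorem. Section~\ref{sec:nae} contains the hardness result, the elimination of a leading universal block, and the consequences.

\section{Preliminaries}\label{sec:prelim}

We identify false and true with $0,1\in\F$ and write $[m]=\{1,\ldots,m\}$. A clause is \emph{nae-satisfied} if it contains a true literal and a false literal. Consider a formula $\Phi=Q_1X_1\cdots Q_rX_r\,\varphi$, where the quantifiers alternate, $Q_r=\exists$, and $\varphi$ is a conjunction of clauses. Two players assign the blocks $X_1,\ldots,X_r$ in order. We call $\Phi$ \emph{nae-true} if the existential player can ensure that every clause is nae-satisfied, and \emph{nae-false} otherwise. For a set $S$ of clauses, $\var(S)$ is the set of \emph{existential} variables in $S$. The \emph{deficiency} of $\Phi$, often called its maximal deficiency, is
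\[
\max_S\,\bigl(|S|-|\var(S)|\bigr),
\]
where $S=\emptyset$ is allowed. By Hall's theorem, this agrees with the description in the introduction. For fixed $r\ge1$ and $k\ge0$, we study the following problem.

\medskip
\noindent\textsc{NAE-SAT-$(r,k)$}\\
\noindent{\bf Input.} A formula $\Phi$ with $r$ quantifier blocks and deficiency at most $k$.\\
\noindent{\bf Question.} Is $\Phi$ nae-true?

\medskip
\noindent{\bf Randomized algorithms.} An algorithm succeeds \emph{with high probability} if its error probability can be made at most $2^{-t}$ at the cost of a factor polynomial in $t$. We use the Schwartz--Zippel lemma~\cite{schwartz}: a nonzero polynomial of degree at most $d$ over a finite field $K$ vanishes at a uniformly random point with probability at most $d/|K|$.

\medskip
\noindent{\bf Parity systems.} A \emph{parity system} consists of a finite set $E$, partitioned into nonempty sets $E_1,\ldots,E_m$, and a vector $v_e\in\F^n$ for each $e\in E$. Its \emph{size} is $N=|E|+n+2$, and $V$ is the matrix with rows $v_e$. A \emph{signing} is a vector $b\in\F^E$. Under $b$, a point $x\in\F^n$ satisfies \emph{clause} $j$ if
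\[
v_e\cdot x+b_e=1\quad\text{for some }e\in E_j.
\]
For $S\subseteq[m]$, let $E(S)=\bigcup_{j\in S}E_j$, let $\rho(S)$ be the dimension of the span of the $v_e$ with $e\in E(S)$, and put $\df(S)=|S|-\rho(S)$. The \emph{linear deficiency} of the system is $\max_S\df(S)$.

A \emph{core} is a pair $(S,b)$ with $b\in\F^{E(S)}$ such that, under $b$, the set $S$ is unsatisfiable and all its proper subsets are satisfiable. Adding a \emph{translation} $Vy$ with $y\in\F^n$ to a signing does not affect satisfiability. Two signings of $E(S)$, and likewise two cores on $S$, are \emph{equivalent} if they differ by the restriction of a translation.

Let $\rk(S)$ be the largest number of linearly independent vectors $v_e$ that can be taken from distinct clauses of $S$. By Rado's theorem~\cite{rado}, this is the rank function of a matroid and
\begin{equation}\label{eq:rado}
\rk(S)=|S|-\max_{S'\subseteq S}\df(S').
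\end{equation}
Both $\rk(S)$ and a maximizing $S'$ can be found in polynomial time by matroid intersection~\cite{edmonds}. We call $S$ \emph{cyclic} if $\rk(S\setminus\{j\})=\rk(S)$ for all $j\in S$. Part (ii) of the next lemma is the linear form of Tarsi's lemma~\cite{al}.

\begin{lem}\label{lem:tarsi}
{\rm (i)} If $S$ is cyclic, then $\rk(S)=\rho(S)$.

{\rm (ii)} If $(S,b)$ is a core, then $\df(S')<\df(S)$ for every proper subset $S'$ of $S$. In particular, $\df(S)\ge1$ and $S$ is cyclic.
\end{lem}

\begin{proof}
Let $S'$ maximize $\df$ among the subsets of $S$. By~\eqref{eq:rado}, it suffices in both parts to show that $S'=S$. Deleting an element of $S\setminus S'$ lowers $\rk$, which proves (i). For (ii), maximality gives $\rho(S'\cup S'')-\rho(S')\ge|S''|$ for all $S''\subseteq S\setminus S'$. By Rado's theorem, we can choose one $v_e$ from each clause of $S\setminus S'$ so that the chosen vectors are independent modulo the vectors of $S'$. Their values can then be prescribed without changing any value on $E(S')$. If $S'\ne S$, a solution of $S'$ thus yields a solution of $S$, a contradiction.
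\end{proof}

\section{Cores of parity systems of bounded linear deficiency}\label{sec:list}

Throughout this section, $k$ is fixed. Until the proof of Theorem~\ref{thm:list}, we assume that the system is \emph{reduced}, meaning that $[m]$ is cyclic, $\rho([m])=n$, and $m=n+k$. We write $\T=\{Vy:y\in\F^n\}$, and $K$ is a finite field of characteristic two.

\subsection{Algebraic tools}

For $a,b\in K^E$ and $I\subseteq[m]$, put
\[
\langle a,b\rangle_j=\sum_{e\in E_j}a_eb_e,\qquad \alpha_j=\sum_{e\in E_j}a_ev_e,
\]
and, if $b$ is a signing,
\[
Z_b^I(a)=\sum_{x\in\F^n}\ \prod_{j\notin I}\langle a,b+Vx\rangle_j .
\]
This is a polynomial in $a$ of degree at most $m$ that depends only on $b+\T$.

\begin{lem}\label{lem:nonzero}
Suppose that $\rk([m]\setminus I)=n$. Then $Z_b^I$ is a nonzero polynomial if and only if $[m]\setminus I$ is satisfiable under $b$.
\end{lem}

\begin{proof}
If there is no solution, every summand has a zero factor. Conversely, let $x$ be a solution. For $j\notin I$, the vectors $a\in\F^{E_j}$ with $\langle a,b+Vx\rangle_j=1$ form the complement of a hyperplane, so they span $\F^{E_j}$. Hence the corresponding $\alpha_j$ have the same span as the $v_e$ with $e\in E_j$. Since~\eqref{eq:rado} depends only on these spans, we can choose one such vector for each $j\notin I$ so that the $\alpha_j$ have rank $n$. For this choice, the summand of $x$ is $1$ and all other summands are $0$.
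\end{proof}

Let $R=K[s_1,\ldots,s_m]/(s_1^2,\ldots,s_m^2)$. Every element of $R$ without constant term has square zero. For $S\subseteq[m]$, let $R_S$ be the subalgebra generated by the $s_j$ with $j\in S$, and let $s^S$ be their product. Given $a$, define
\[
z^b=\prod_{j=1}^m\bigl(1+\langle a,b\rangle_j\,s_j\bigr),
\]
so that $z^{b+b'}=z^bz^{b'}$. Put $f_i=1+z^{V_i}$, where $V_i$ is the $i$-th column of $V$, and let $\I$ be the ideal $(f_1,\ldots,f_n)$. It contains $1+z^w$ for every $w\in\T$. Let $\psi(g)$ be the coefficient of $s^{[m]}$ in $gf_1\cdots f_n$. As $f_1\cdots f_n=\sum_xz^{Vx}$ and $f_i^2=0$, we have
\begin{equation}\label{eq:psi}
Z_b^I(a)=\psi(s^Iz^b)\qquad\text{and}\qquad\psi(\I)=0.
\end{equation}

\begin{lem}\label{lem:split}
Let $T\subseteq S\subseteq[m]$, and take $|S\setminus T|$ elements of $R_S$ without constant terms whose coefficients at the $s_j$, $j\in S\setminus T$, form a nonsingular matrix. Then $R_S$ is the direct sum of $R_T$ and the ideal of $R_S$ that they generate.
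\end{lem}

\begin{proof}
Send the $s_j$ with $j\in S\setminus T$ to the given elements and fix those with $j\in T$. This defines an endomorphism of $R_S$ because the images have square zero. Its linear part is invertible, so it is an automorphism. Apply it to $R_S=R_T\oplus(s_j:j\in S\setminus T)$.
\end{proof}

Suppose that $|T|=k$ and that the $\alpha_j$ with $j\notin T$ form a basis of $K^n$. The coefficient of $s_j$ in $f_i$ is the $i$-th entry of $\alpha_j$. Hence $R=R_T\oplus\I$, and the projection $\pi\colon R\to R_T$ is a ring homomorphism.

\begin{lem}\label{lem:eval}
In this situation, $\pi(z^b)$ and $Z_b^I(a)$ can be computed in time polynomial in $N$ and $\log|K|$.
\end{lem}

\begin{proof}
All arithmetic takes place in $R_T$, which has dimension $2^k$, and the $f_i$ are kept in product form. The elements $\gamma_j=\pi(s_j)$ have no constant terms and satisfy $f_i(\gamma)=0$. Solving these equations for their linear parts expresses the $\gamma_j$ with $j\notin T$ through the $s_j$ with $j\in T$ and terms of degree at least two in $\gamma$. If $\gamma$ is known up to some degree, one substitution therefore gives it up to the next degree. After $k$ rounds we know $\gamma$, and hence $\pi(z^b)$.

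Now view the elements of $R$ as multilinear polynomials over $R_T$ in the $n$ variables $s_j$, $j\notin T$. The substitution $s_j\mapsto s_j+\gamma_j$ for $j\notin T$ is an automorphism that preserves the coefficient of the product of these variables. After the substitution, no $f_i$ has a constant term. This coefficient of $gf_1\cdots f_n$ is therefore $\pi(g)$ times the permanent of $\bigl(\pi(\partial f_i/\partial s_j)\bigr)$. In characteristic two the permanent is the determinant, and the lemma follows from~\eqref{eq:psi}.
\end{proof}

The last tool does not refer to parity systems. For $u\in K^{E'}$ and $M\subseteq E'$, write $u^M=\prod_{e\in M}u_e$.

\begin{lem}\label{lem:decode}
Fix $h\ge1$. Let $\sigma_e$, $e\in E'$, be vectors that span $K^h$, and call $M\subseteq E'$ independent if its vectors are linearly independent. Suppose that $|K|>\Delta=(|E'|+1)^h$ and that, for each independent $B$ of size $h$, we are given an equation
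\[
u^B=\sum_M\lambda_{B,M}\,u^M,
\]
where $M$ ranges over the independent sets of size less than $h$. In randomized time polynomial in $|K|$, we can compute at most $|K|^h$ pairs $(U,u')$, where $U$ is a proper subspace of $K^h$ and $u'$ gives a value to each $e$ with $\sigma_e\notin U$, such that the following holds. For every solution $u\in K^{E'}$, with probability at least $1-\Delta/|K|$, one of the $u'$ is a restriction of $u$.
\end{lem}

\begin{proof}
Let $\mathcal M$ be the family of independent sets of size less than $h$. For $M\in\mathcal M$, choose a nonzero linear form $\phi_M$ on $K^h$ that vanishes on the vectors of $M$. With indeterminates $\theta_e$, put $\xi(u,\theta)=\sum_e\theta_eu_e\sigma_e$. Then
\[
\phi_M(\xi(u,\theta))\,u^M=\sum_e\theta_e\,\phi_M(\sigma_e)\,u_eu^M .
\]
If $\phi_M(\sigma_e)\ne0$, then $e\notin M$ and $M\cup\{e\}$ is independent. Rewrite the monomials of degree $h$ by the given equations. We obtain an explicit $\mathcal M\times\mathcal M$ matrix $\Lambda(\theta)$, linear in $\theta$, such that for every solution $u$ the vector $(u^M)_{M\in\mathcal M}$ lies in the kernel of $\operatorname{diag}(\phi_M(\xi(u,\theta)))-\Lambda(\theta)$. This vector is nonzero since $u^\emptyset=1$. Hence
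\[
P(\xi,\theta)=\det\bigl(\operatorname{diag}(\phi_M(\xi))-\Lambda(\theta)\bigr)
\]
satisfies $P(\xi(u,\theta),\theta)=0$ identically in $\theta$. The degree of $P$ is at most $\Delta$, and $P\neq0$ because $P(\xi,0)=\prod_M\phi_M(\xi)$.

Fix a solution $u$. Let $H(\eta,\theta)$ be the nonzero part of lowest degree in $\eta$ of $P(\eta+\xi(u,\theta),\theta)$, and let $\mu\ge1$ be this degree. Choose $\theta^0\in K^{E'}$ uniformly. With probability at least $1-\Delta/|K|$, the form $H_0(\eta)=H(\eta,\theta^0)$ is nonzero. Assume this and put $\xi^0=\xi(u,\theta^0)$. If $\mathbf 1_e$ is the $e$-th unit vector, then $\xi(u,\theta^0+\tau\mathbf 1_e)=\xi^0+\tau u_e\sigma_e$. Therefore, modulo $\tau^{\mu+1}$,
\begin{align}
P(\xi^0+\tau\eta,\ \theta^0)&\equiv\tau^\mu H_0(\eta),\label{eq:cone1}\\
P(\xi^0+\tau\eta,\ \theta^0+\tau\mathbf 1_e)&\equiv\tau^\mu H_0(\eta-u_e\sigma_e).\label{eq:cone2}
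\end{align}
Let $U$ consist of all $w\in K^h$ with $H_0(\eta+w)=H_0(\eta)$ as polynomials. Since $H_0$ is homogeneous, $U$ is a subspace. It is proper, since $H_0$ vanishes on $U$ and has degree less than $|K|$. If $\sigma_e\notin U$, the polynomials $H_0(\eta-c\sigma_e)$ with $c\in K$ are distinct, so~\eqref{eq:cone2} determines $u_e$.

The algorithm tries every $\xi^0\in K^h$. It expands the left-hand sides of~\eqref{eq:cone1} and~\eqref{eq:cone2}, which are determinants in only $h+1$ variables. It reads off $\mu$ and $H_0$, finds $U$ and the values $u_e$ by exhaustive search, and discards $\xi^0$ if $\mu=0$ or a step fails.
\end{proof}

\subsection{Equations for unsatisfiable signings}

Call $a\in K^E$ \emph{generic} if the $\alpha_j$ with $j\in S$ are independent whenever $|S|=\rk(S)=n$. Fix a generic $a$. The rank of $\{\alpha_j:j\in S\}$ never exceeds $\rk(S)$ by~\eqref{eq:rado}, so the $\alpha_j$ represent the matroid $\rk$.

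Choose $\sigma_1,\ldots,\sigma_m\in K^k$ so that the linear dependencies among the $\alpha_j$ are precisely the vectors $(\phi(\sigma_j))_j$, where $\phi$ is a linear form on $K^k$. No $\sigma_j$ is zero since $[m]$ is cyclic. Put $\sigma_e=\sigma_j$ for $e\in E_j$. From now on, the words \emph{independent}, \emph{basis}, and \emph{rank}, when applied to subsets of $[m]$ or $E$, refer to the vectors $\sigma$. If $T$ is a basis of $[m]$, then the $\alpha_j$ with $j\notin T$ form a basis of $K^n$.

A \emph{flat} is a set $J=\{j:\sigma_j\in U\}$, where $U$ is a subspace. Let $J$ be a flat of rank $h$. The dependencies supported outside $J$ form a space of dimension $k-h$, and every $j\notin J$ occurs in one of them. Thus $[m]\setminus J$ is cyclic. By Lemma~\ref{lem:tarsi}(i),
\begin{equation}\label{eq:tight}
\operatorname{span}_K\{\alpha_j:j\notin J\}=\operatorname{span}_K\{v_e:e\notin E(J)\},
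\end{equation}
and this space has dimension $n-|J|+h$. Let $G_J$ be the group of signings supported on $E(J)$, and let $\I_J$ be the ideal of $R_J$ generated by all $1+z^w$ with $w\in\T\cap G_J$. An asterisk marks objects defined from a second vector $a^*$ in place of $a$.

\begin{lem}\label{lem:flat}
Let $I$ be a basis of a flat $J$. If $a^*$ agrees with $a$ outside $E(I)$, then $R_J=R_I\oplus\I_J^*$. Moreover, $R_J\cap\I=\I_J$.
\end{lem}

\begin{proof}
By~\eqref{eq:tight}, the space $\T\cap G_J$ has dimension $|J\setminus I|$. We apply Lemma~\ref{lem:split} to the elements $1+z_*^w$, where $w$ runs through a basis of this space. If their matrix were singular, there would be a nonzero $y\in K^n$ with $v_e\cdot y=0$ for $e\notin E(J)$ and $\alpha_j\cdot y=0$ for $j\in J\setminus I$. This is impossible because the $\alpha_j$ with $j\notin I$ span $K^n$. For the second assertion, take $a^*=a$ and extend $I$ to a basis $T$ of $[m]$. Then $R_I\cap\I\subseteq R_T\cap\I=0$.
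\end{proof}

Now fix a flat $J$ of rank $h\ge1$ and define
\[
D=\{d\in G_J: z^d\in1+\I\}.
\]
This is the kernel of the homomorphism $d\mapsto\pi(z^d)$, so its index in $G_J$ is at most $|K|^{2^k}$. By~\eqref{eq:psi}, each $Z_b^I(a)$ is constant as $b$ ranges over a coset of $D$.

Let $d\in D$. Comparing linear terms shows that there is a unique $y\in K^n$ with $\langle a,d\rangle_j=\alpha_j\cdot y$ for all $j$. Put
\[
\eps(d)=d+Vy\in K^E.
\]
The map $\eps$ is additive, and $\langle a,\eps(d)\rangle_j=0$ for all $j$. For $j\notin J$ we have $\alpha_j\cdot y=0$, so $\eps(d)$ is supported on $E(J)$ by~\eqref{eq:tight}. The next proposition shows that, in the coordinates $\eps$, unsatisfiability gives equations of the form that Lemma~\ref{lem:decode} requires.

\begin{proposition}\label{prop:eq}
Let $b$ be a signing, let $I$ be a basis of $J$, and let $B=\{e_j:j\in I\}$ with $e_j\in E_j$. Obtain $a^*$ from $a$ by replacing its restriction to $E_j$ with the unit vector at $e_j$, for each $j\in I$. In polynomial time, we can compute coefficients $\lambda_M$ such that
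\[
Z^\emptyset_{b+d}(a^*)=Z_b^I(a)\,\eps(d)^B+\sum_M\lambda_M\,\eps(d)^M\qquad\text{for all }d\in D,
\]
where $M$ ranges over the independent subsets of $E(J)$ of size less than $h$.
\end{proposition}

\begin{proof}
Extend $I$ to a basis $T$ of $[m]$. The $\alpha_j$ with $j\notin T$ are unchanged, so the projection $\pi^*\colon R\to R_T$ along $\I^*$ exists. By Lemma~\ref{lem:flat}, it maps $R_J$ into $R_I$.

The map $(c_A)\mapsto\prod_A(1+c_As^A)$, where $A$ runs through the nonempty subsets of $I$, turns sums into products. It is injective, as one sees from a minimal $A$ with $c_A\neq0$. By counting, its image is the set of all elements of $R_I$ with constant term $1$. Hence
\[
\pi^*(z_*^d)=\prod_{\emptyset\ne A\subseteq I}\bigl(1+c_A(d)s^A\bigr)
\]
for unique additive maps $c_A\colon D\to K$. By~\eqref{eq:psi},
\begin{equation}\label{eq:expand}
Z^\emptyset_{b+d}(a^*)=\sum_{\{A_1,\ldots,A_p\}}Z_b^{A_1\cup\cdots\cup A_p}(a^*)\ c_{A_1}(d)\cdots c_{A_p}(d),
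\end{equation}
where the sum is over all families of $p\ge0$ disjoint nonempty subsets of $I$.

\begin{claim}\label{cl:single}
For each $j\in I$, we have $c_{\{j\}}=\eps_{e_j}$.
\end{claim}

\begin{proof}
Let $\kappa_l$ be the coefficient of $s_j$ in $\pi^*(s_l)$. Then $\kappa_j=1$, and $\kappa_l=0$ for the other $l\in I$. For a signing $w$, the coefficient of $s_j$ in $\pi^*(z_*^w)$ is $g(w)=\sum_l\kappa_l\langle a^*,w\rangle_l$. The $K$-linear form $g$ vanishes on $\T$, so $c_{\{j\}}(d)=g(d)=g(\eps(d))$. For $l\notin I$, we have $\langle a^*,\eps(d)\rangle_l=0$. Only the term $l=j$ remains, and it equals $\eps_{e_j}(d)$.
\end{proof}

\begin{claim}\label{cl:avoid}
If a flat $J'\subseteq J$ is disjoint from $A$, then $c_A$ is a $K$-linear combination of the $\eps_e$ with $e\in E(J\setminus J')$.
\end{claim}

\begin{proof}
We first show that $c_A$ vanishes on $D\cap(G_{J'}+\T)$. Let $d=d'+w\in D$ with $d'\in G_{J'}$ and $w\in\T$. Then $1+z^{d'}\in R_{J'}\cap\I=\I_{J'}$ by Lemma~\ref{lem:flat}. Let $\mathfrak a$ be the ideal generated by the $s_j$ with $j\in I\cap J'$. For every $w'\in G_{J'}$, the elements $z^{w'}$ and $z_*^{w'}$ are congruent modulo $\mathfrak a$. Applying this to $d'$ and to the generators of $\I_{J'}$ gives $1+z_*^{d'}\in\I^*+\mathfrak a$. Therefore $\pi^*(z_*^d)=\pi^*(z_*^{d'})$ becomes $1$ when the $s_j$ with $j\in I\cap J'$ are set to zero. Uniqueness of the product expansion gives $c_A(d)=0$.

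Consequently, $c_A$ extends to an additive map $\F^E\to K$ that vanishes on $G_{J'}+\T$. Such a map has the form $d\mapsto\sum_e\nu_ed_e$, where $\nu_e=0$ on $E(J')$ and $\sum_e\nu_ev_e=0$. Thus $c_A(d)=\sum_e\nu_e\eps_e(d)$. Finally, $\eps_e=0$ outside $E(J)$.
\end{proof}

\begin{claim}\label{cl:product}
Each product $c_{A_1}\cdots c_{A_p}$ in~\eqref{eq:expand} is a $K$-linear combination of monomials $\eps^M$ with $M\subseteq E(J)$ independent and $|M|=p$.
\end{claim}

\begin{proof}
We replace the factors one at a time. Before step $i$, every term has the form $\eps^Mc_{A_i}\cdots c_{A_p}$, where $|M|=i-1$ and the vectors $\sigma$ of $M,A_i,\ldots,A_p$ together are linearly independent. Let $J'$ be the flat spanned by those of $M,A_{i+1},\ldots,A_p$. It is disjoint from $A_i$. By Claim~\ref{cl:avoid}, we may replace $c_{A_i}$ with a combination of the $\eps_e$ with $e\in E(J\setminus J')$. Adding such an $e$ to $M$ maintains the stated independence.
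\end{proof}

The only term of~\eqref{eq:expand} with $p=h$ is the partition of $I$ into singletons. Its coefficient is $Z_b^I(a^*)=Z_b^I(a)$. Claims~\ref{cl:single} and~\ref{cl:product} now give the identity. The coefficients are obtained from Lemma~\ref{lem:eval} and linear algebra, and each product expands into at most $|E|^k$ terms. The same product expansion in $R_T$ describes $D$ by linear equations over $\F$, so $D$ is computable as well.
\end{proof}

\subsection{Listing all cores}

\begin{thm}\label{thm:list}
A parity system of size $N$ and linear deficiency at most $k$ has at most $N^{2^{O(k)}}$ pairwise inequivalent cores. For fixed $k$, there is a randomized polynomial-time algorithm whose output, with high probability, consists of exactly one core from each equivalence class.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:tarsi}(ii), the clause set of a core is cyclic. The cyclic sets are the complements of the flats of the dual of the matroid $\rk$, and this dual has rank at most $k$ by~\eqref{eq:rado}. There are thus at most $(m+1)^k$ of them, and we can enumerate them. For each nonempty cyclic set $S$, delete all other clauses and keep $\rho(S)$ independent columns of $V$. This changes neither satisfiability nor equivalence on $S$. After decreasing $k$ if necessary, we may therefore assume that the system is reduced and look only for cores $([m],b)$.

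Choose $K$ of the least order that is at least $4(k+2)(N+1)^{k+1}$. Pick $a\in K^E$ uniformly, and stop if it is not generic. Otherwise, process the pair $([m],0)$, where a pair $(J,b^0)$ of a flat and a signing is processed as follows.
\begin{enumerate}
\item If $J=\emptyset$, output $b^0$ and return.
\item Compute $D$ and $\eps$ for $J$, and take one signing $b^1$ from each coset of $D$ in $b^0+G_J$. Discard $b^1$ if $Z^I_{b^1}(a)=0$ for some basis $I$ of $J$.
\item For each remaining $b^1$, equate to zero the right-hand sides in Proposition~\ref{prop:eq}, taken for $b^1$ and all choices of $I$ and $B$, with unknowns $u_e$ in place of $\eps_e(d)$. Apply Lemma~\ref{lem:decode} with fresh randomness, with $E'=E(J)$, and with the span of the vectors of $J$ as $K^h$.
\item For each resulting $(U,u')$, let $J'=\{j:\sigma_j\in U\}$. By Gaussian elimination over $\F$, look for $d'\in D$ with $\eps_e(d')=u'_e$ for all $e\in E(J\setminus J')$. If there is one, process $(J',b^1+d')$.
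\end{enumerate}
The rank of the flat drops in every call, and each call makes at most $|K|^{2^k+k}$ further calls. The procedure therefore runs in polynomial time and outputs at most $N^{2^{O(k)}}$ signings.

\begin{sublemma}\label{sub:found}
If $([m],b)$ is a core, then a signing equivalent to $b$ is output with probability at least $1/2$.
\end{sublemma}

\begin{proof}
For every nonempty independent $I\subseteq[m]$, the polynomial $Z_b^I$ is nonzero by minimality and Lemma~\ref{lem:nonzero}. Genericity means that at most $m^k$ nonzero polynomials of degree $n$ do not vanish at $a$. Hence, except with probability $2m(m+1)^k/|K|$, the vector $a$ is generic and all these $Z_b^I(a)$ are nonzero. Assume this.

Say that $b$ \emph{fits} $(J,b^0)$ if $b\in b^0+G_J+\T$. It fits the initial pair. Suppose that it fits $(J,b^0)$ with $J\ne\emptyset$. After a translation, $b=b^1+d$ for one of the signings $b^1$ of Step~2 and some $d\in D$. This $b^1$ is kept, because $Z^I_{b^1}(a)=Z_b^I(a)\ne0$. Since $Z_b^\emptyset$ is the zero polynomial, $\eps(d)$ solves the equations of Step~3. Except with probability $(N+1)^k/|K|$, one of the $u'$ is therefore a restriction of $\eps(d)$. Step~4 then finds $d'$ such that $\eps(d+d')$ vanishes outside $E(J')$. In other words, the system
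\[
v_e\cdot y=d_e+d'_e\qquad(e\notin E(J'))
\]
has a solution over $K$, and hence over $\F$. Thus $b$ fits $(J',b^1+d')$. After at most $k$ such steps, $b$ fits a pair with empty flat. By the choice of $K$, the total failure probability is less than $1/2$.
\end{proof}

There are at most $2^N$ signings. By~\ref{sub:found}, $N+t$ independent runs meet every equivalence class of cores with probability at least $1-2^{-t}$. Taking $t=1$ proves the bound on the number of classes. Finally, by Lemma~\ref{lem:nonzero}, an output $b$ gives a core if and only if $Z_b^\emptyset=0$ and $Z_b^{\{j\}}\ne0$ for all $j$. We test this by evaluation at random points, using Lemma~\ref{lem:eval}, and remove equivalent copies by Gaussian elimination.
\end{proof}

\section{Complexity of \textsc{NAE-SAT-$(r,k)$}}\label{sec:nae}

\subsection{Enforcers}

The hardness proof uses two enforcers, both controlled by universal variables $p$ and $q$. For existential variables $c$, $w$, and $y$, let
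\[
\operatorname{Mode}=(\overline w\vee c\vee p)\wedge(\overline w\vee\overline c\vee p\vee\overline q)
\qquad\text{and}\qquad
\operatorname{Lock}(y)=(\overline y\vee p\vee q).
\]

\begin{obs}\label{obs:enf}
If $c=0$, then $\operatorname{Mode}$ is nae-satisfied if and only if $p=0$ implies $w=0$ and $(p,q)=(1,0)$ implies $w=1$. The clause $\operatorname{Lock}(y)$ is nae-satisfied if and only if $p\ne q$ or $y=p$.
\end{obs}

\subsection{Hardness with at least three blocks}

\begin{thm}\label{thm:hard}
For every odd $r\ge3$ and every $k\ge0$, \textsc{NAE-SAT-$(r,k)$} is $\Sigma_r^P$-complete. With an unbounded number of blocks, the problem is {\rm PSPACE}-complete. Both statements hold even if each clause consists of three distinct variables.
\end{thm}

\begin{proof}
Membership is clear. We reduce from the ordinary truth problem for formulas $\Psi=\exists X_1\forall X_2\cdots\exists X_r\,\chi$ with $\chi$ in 3-CNF, which is $\Sigma_r^P$-complete, and PSPACE-complete for unbounded $r$~\cite{stockmeyer,wrathall}. We may assume that $\Psi$ has an existential variable and that no clause is empty or repeats a variable.

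For each existential variable $x$, introduce $x^+$ and $x^-$. In $\chi$, replace the literal $x$ with $x^+$ and the literal $\overline x$ with $x^-$, and add the clause $(x^+\vee x^-)$. Call all these clauses \emph{positive}. Also add the \emph{negative} clause $(\overline{x^+}\vee\overline{x^-})$, and let $\chi'$ be the resulting formula. The clauses of $\Phi$ are
\begin{enumerate}[label=(\Roman*),noitemsep]
\item $\operatorname{Mode}$, and $\operatorname{Lock}(x^+)\wedge\operatorname{Lock}(x^-)$ for each $x$;
\item $(x\vee\overline{x^+}\vee x^-)$ for each $x$;
\item $(g_C\vee w\vee\overline C)$ for each clause $C$ of $\chi'$, where $g_C$ is new and $\overline C$ consists of the negated literals of $C$.
\end{enumerate}
Put $c$ and all $g_C$ in the first block, $p$ and $q$ in the second, and $w$ and all $x^\pm$ in the last. Match the two clauses of $\operatorname{Mode}$ to $c$ and $w$, each $\operatorname{Lock}(y)$ to $y$, each clause in (II) to its $x$, and each clause in (III) to its $g_C$. This shows that $\Phi$ has deficiency zero.

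\begin{sublemma}
$\Psi$ is true if and only if $\Phi$ is nae-true.
\end{sublemma}

\begin{proof}
First, suppose that $\Psi$ is true. Follow a winning strategy on the original variables, and set $c=0$, all $g_C=1$, and $w=p\wedge\overline q$. If $w=1$, set $x^+=x$ and $x^-=\overline x$. Otherwise, set $x^+=x^-=p$. The clauses in (I) and (II) are nae-satisfied in either case. A clause in (III) contains the true literal $g_C$. It also contains a false literal, since either $w=0$ or $C$ is satisfied.

Second, suppose that $\Phi$ is nae-true. Complementing all moves of both players preserves nae-satisfaction, so there is a winning strategy with $c=0$. It chooses the $g_C$ before any universal move. We apply Observation~\ref{obs:enf} to three kinds of play. If $(p,q)=(0,0)$, then $w$ and all $x^\pm$ are $0$, so $g_C=1$ for each negative $C$. If $(p,q)=(1,1)$, then all $x^\pm$ are $1$, and (III) for a negative clause forces $w=0$. In such a play, the universal player can make all literals of any one positive $C$ true. Hence $g_C=1$ for each positive $C$ as well. Finally, if $(p,q)=(1,0)$, then $w=1$, so (III) forces every clause of $\chi'$ to be satisfied. Thus $x^+\ne x^-$, and (II) gives $x^+=x$. Restricted to these plays, the strategy wins $\Psi$.
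\end{proof}

Lastly, repeatedly replace a clause $(\ell_1\vee\ell_2\vee C)$ of length at least four with $(\ell_1\vee\ell_2\vee y)\wedge(\overline y\vee C)$, where $y$ is a new variable of the last block. This preserves nae-truth. One of the two clauses inherits the old matching partner and the other is matched to $y$, so the deficiency remains zero.
\end{proof}

\subsection{Eliminating a leading universal block}

Let $\Phi=\forall Y\,\Psi$, where $\Psi$ has an arbitrary prefix and $Y$ may be empty. For a set $W$ of existential variables, let $\Phi[W]$ consist of the clauses that contain a variable of $W$, each restricted to its literals over $W\cup Y$. We turn $\Phi[W]$ into a parity system on the variables $W$. In each clause, fix a literal $\ell$ over $W$, and take one element $e$ for each literal $\ell'$ of the clause, including $\ell$ itself. Write
\[
\ell+\ell'=v_e\cdot x+b_e(\zeta),
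\]
where $x$ and $\zeta$ are the assignments to $W$ and $Y$. The signing $b(\zeta)$ is an affine function of $\zeta$, and satisfaction under $b(\zeta)$ is nae-satisfaction under $\zeta$.

\begin{lem}\label{lem:nae}
Let $(S,b)$ be a core of $\Phi[W]$.
\begin{enumerate}[label={\rm(\roman*)},noitemsep]
\item We have $|S|\ge|\var(S)\cap W|$, and the inequality is strict if $S$ contains a variable of $Y$.
\item At most two assignments to the $Y$-variables of $S$ give a signing equivalent to $b$, and they can be found in polynomial time.
\end{enumerate}
Moreover, if $\Phi[W]$ has deficiency at most a fixed $k$, then its cores can be listed as in Theorem~\ref{thm:list}.
\end{lem}

\begin{proof}
Call two clauses adjacent if they share a variable of $W$. The vectors of a connected set $S'$ of clauses span all sums of two of its variables. Thus $\rho(S')\ge|\var(S')\cap W|-1$. If $S'$ contains a variable of $Y$, then some $v_e$ is a unit vector and $\rho(S')=|\var(S')\cap W|$. A core is connected by minimality, so (i) follows from $\df(S)\ge1$.

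For (ii), suppose that the signings of two assignments differ by $Vy$ on $E(S)$. Then $y$ is constant on the $W$-variables of each clause, and hence on those of $S$. The two assignments are therefore equal or complementary. They are found by solving a linear system.

For the last assertion, compute a set $S^*$ of clauses that maximizes $\df$. If $S\not\subseteq S^*$, then submodularity of $\rho$ and Lemma~\ref{lem:tarsi}(ii) give
\[
\df(S\cup S^*)\ge\df(S^*)+\df(S)-\df(S\cap S^*)>\df(S^*),
\]
a contradiction. So every core lies in a connected component $S'$ of $S^*$. As $\df$ is additive over components, $S'$ maximizes $\df$ among its own subsets. Its linear deficiency is therefore $\df(S')\le k+1$, and Theorem~\ref{thm:list} applies to it.
\end{proof}

A \emph{chain} is a sequence $S_1,\ldots,S_t$ obtained as follows. Let $W_0$ be the set of all existential variables, let $S_i$ be the clause set of a core of $\Phi[W_{i-1}]$, and put $W_i=W_{i-1}\setminus\var(S_i)$. The sets $S_i$ are disjoint and contain no variable of $W_t$. A clause is \emph{left over} if it lies in no $S_i$ and contains no variable of $W_t$.

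\begin{lem}\label{lem:chain}
If $\Phi$ has deficiency at most $k$, then so does $\Phi[W_t]$. Furthermore, at most $k$ clauses are left over, and at most $k$ of the $S_i$ contain a variable of $Y$.
\end{lem}

\begin{proof}
Let $S$ be a set of clauses disjoint from all $S_i$. The deficiency bound for $S\cup S_1\cup\cdots\cup S_t$ reads
\[
|S|-|\var(S)\cap W_t|+\sum_{i=1}^t\bigl(|S_i|-|\var(S_i)\cap W_{i-1}|\bigr)\le k.
\]
All three assertions now follow from Lemma~\ref{lem:nae}(i).
\end{proof}

\begin{thm}\label{thm:test}
For fixed $k$, there is a randomized polynomial-time algorithm with the following property. Given a formula $\Phi=\forall Y\,\Psi$ of deficiency at most $k$, with any number of blocks, it outputs a list of assignments to $Y$. If $\Phi$ is nae-false, then, with high probability, $\Psi$ is nae-false under one of them.
\end{thm}

\begin{proof}
We search a tree whose nodes are pairs of a chain and a partial assignment $\zeta'$ to $Y$. Both are empty at the root. At a node, list the cores of $\Phi[W_t]$, which is possible by Lemmas~\ref{lem:nae} and~\ref{lem:chain}, and proceed as follows.
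\begin{enumerate}
\item Suppose that a listed core contains no variable of $Y$ and is equivalent to the signing that its clauses have in $\Phi[W_t]$. Append one such core to the chain, pass to this single child, and skip Steps~2 and~3.
\item For each set of left-over clauses, and each choice of one truth value per clause in this set, try to extend $\zeta'$ so that all $Y$-literals of each of these clauses take its chosen value. If this is possible, output one such extension to all of $Y$.
\item For each listed core that contains a variable of $Y$, and each assignment from Lemma~\ref{lem:nae}(ii) that is consistent with $\zeta'$, create a child by appending the core and adding the assignment to $\zeta'$.
\end{enumerate}
Every step down the tree removes a variable from $W_t$. By Lemma~\ref{lem:chain}, a path uses Step~3 at most $k$ times, and Step~2 has at most $3^k$ choices. The tree thus has polynomial size if all lists of cores are correct, which holds with high probability. We stop the algorithm if it exceeds the corresponding time bound.

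Assume that all lists are correct and that $\Psi$ is nae-false under $\zeta$. Walk down the tree, keeping $\zeta'$ a restriction of $\zeta$. If Step~1 applies, follow it. If it does not and $\Phi[W_t]$ is not nae-satisfiable under $\zeta$, then a minimal unsatisfiable subset contains a variable of $Y$, and Step~3 provides a suitable child. The walk therefore reaches a node at which Step~2 is executed and $\Phi[W_t]$ is nae-satisfiable under $\zeta$.

At this node, constant values for $W_t$ nae-satisfy every clause that contains a variable of $W_t$, whatever the later universal moves are. Deleting these clauses thus leaves $\Psi$ nae-false under $\zeta$. So does deleting the left-over clauses in which $\zeta$ gives two literals different values. Let $\Psi'$ be the remaining formula. Its clauses are those of the $S_i$ and left-over clauses whose $Y$-literals have a common value. Hence Step~2 outputs an assignment that agrees with $\zeta$ on all $Y$-variables of $\Psi'$. Under this assignment, $\Psi'$ is nae-false, and therefore so is $\Psi$.
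\end{proof}

\subsection{Consequences}

The first two corollaries complete the table in the introduction.

\begin{cor}\label{cor:bpp}
For every fixed $k$ and $r\le2$, \textsc{NAE-SAT-$(r,k)$} is in {\rm BPP}.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:test}, with $Y=\emptyset$ if $r=1$. For each listed $\zeta$, check the clauses without existential variables directly. The other clauses are nae-satisfiable if and only if no restriction of $b(\zeta)$ is equivalent to a core of $\Phi[W_0]$. These cores can be listed by Lemma~\ref{lem:nae}.
\end{proof}

\begin{cor}\label{cor:even}
For every fixed $k$ and even $r\ge4$, \textsc{NAE-SAT-$(r,k)$} is $\Sigma_{r-1}^P$-hard and has a randomized polynomial-time many-one reduction to a problem in $\Sigma_{r-1}^P$. It is not even $\Pi_{r-1}^P$-hard unless the polynomial hierarchy collapses.
\end{cor}

\begin{proof}
Hardness follows from Theorem~\ref{thm:hard} by adding an unused universal variable. For the reduction, take one copy of $\Psi$ for each assignment given by Theorem~\ref{thm:test}, on disjoint variables, and merge corresponding blocks. Whether all copies are nae-true is a $\Sigma_{r-1}^P$ question. Once the error is small enough, one random string serves all inputs of a given length, so the problem is in $\Sigma_{r-1}^P/\mathrm{poly}$. By Yap's theorem~\cite{yap}, the inclusion $\Pi_{r-1}^P\subseteq\Sigma_{r-1}^P/\mathrm{poly}$ collapses the hierarchy.
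\end{proof}

The case $t=2$ of the next corollary shows that, unless $\Pi_2^P\subseteq\mathrm{BPP}$, the jump found in~\cite{ddls} needs an unbounded number of third appearances.

\begin{cor}
For fixed $k$, \textsc{$\forall\exists$ NAE-SAT} is in {\rm BPP} on formulas for which there is a $t\ge1$ such that each clause contains at least $t$ distinct existential variables and $\sum_x\max\{0,n_x-t\}\le tk$. Here, $x$ ranges over the existential variables and $n_x$ is the number of appearances of $x$.
\end{cor}

\begin{proof}
Counting appearances gives $t|S|\le t|\var(S)|+tk$ for every set $S$ of clauses, so Corollary~\ref{cor:bpp} applies.
\end{proof}

We end with the application to sign patterns. A real matrix is an \emph{$L$-matrix} if every matrix with the same sign pattern has linearly independent rows. P\'olya's problem is equivalent to asking whether a square $0/1$-matrix can be signed to become an $L$-matrix~\cite{rst}.

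\begin{cor}\label{cor:polya}
For fixed $k$, there is a randomized polynomial-time algorithm that, with high probability, decides whether the nonzero entries of an $n\times(n+k)$ matrix can be signed to give an $L$-matrix, and finds such a signing if one exists.
\end{cor}

\begin{proof}
Read the rows as existential variables and the nonzero columns as the clauses of a formula $\Phi$. By~\cite{klm}, a matrix fails to be an $L$-matrix precisely if its rows can be multiplied by elements of $\{0,1,-1\}$, not all zero, so that every nonzero column contains both signs. Equivalently, $\Phi[W]$ is nae-satisfiable for some nonempty $W$. If the rows cannot be matched to distinct columns, the answer is no. Otherwise, $\Phi$ has deficiency at most $k$.

The parity system of $\Phi[W]$ depends only on the zero pattern. Build a chain greedily, using Lemmas~\ref{lem:nae} and~\ref{lem:chain}. If $W_t\ne\emptyset$ and $\Phi[W_t]$ has no core, then it is nae-satisfiable under every signing, and the answer is no. Otherwise, we reach $W_t=\emptyset$. Sign the entries in columns $S_i$ and rows $W_{i-1}\setminus W_i$ so that they realize the $i$-th core. This is possible because a core has $b_e=0$ whenever $v_e=0$. Sign all other entries arbitrarily.

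Suppose that $\Phi[W]$ is now nae-satisfiable for some nonempty $W$, and let $i$ be least with $W\not\subseteq W_i$. The clauses of $S_i$ that meet $W$ are nae-satisfied by an assignment to $W\subseteq W_{i-1}$. The others form a proper subset of $S_i$, and so can be nae-satisfied using $W_{i-1}\setminus W$. This contradicts the choice of $S_i$ as a core. Hence the signed matrix is an $L$-matrix.
\end{proof}

\end{document}
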